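# On a Short Proof of the Reduced Semidefinite Program for Second Order Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Natarajan and Teo that the largest expected value of $\max\{\tilde{\boldsymbol c}'\boldsymbol x \mid \boldsymbol x\in\mathcal X\}$, over distributions on $\Re_n$ with a given mean and second moment matrix, equals the value of a semidefinite program with a convex hull constraint. The proof covers every nonempty compact set $\mathcal X$ and allows a singular covariance matrix. We read the convex hull constraint as a finite probability space and the semidefinite matrix as a Gram matrix of random variables on that space. At most $n+1$ reflections then produce a finitely supported extremal distribution. Pseudoinverses, Schur complements, duality and normal mixtures are not needed. The same argument proves the extension of Padmanabhan, Natarajan and Murthy to second moments given on disjoint blocks, without matrix completion.

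**Keywords** Moment bounds · Semidefinite programming · Gram matrix · Reflection

## 1 Introduction

Let $\mathcal X\subset\Re_n$ be nonempty and compact, and for $\boldsymbol c\in\Re_n$ write

$$Z(\boldsymbol c)=\max\{\boldsymbol c'\boldsymbol x\mid \boldsymbol x\in\mathcal X\}.$$

The two cases considered by Natarajan and Teo [9] are:

(a) $\mathcal X$ is a finite list of points;

(b) $\mathcal X$ is the feasible region of a mixed integer linear program, assumed to be bounded.

Suppose that the objective vector is random and that only its mean $\boldsymbol\mu$ and second moment matrix $\boldsymbol\Pi$ are known. The best upper bound on the expected optimal value is

$$Z^*=\sup\left\{E\big(Z(\tilde{\boldsymbol c})\big)\;\middle|\;E(\tilde{\boldsymbol c})=\boldsymbol\mu,\ E(\tilde{\boldsymbol c}\tilde{\boldsymbol c}')=\boldsymbol\Pi\right\},\tag{1}$$

where the supremum runs over probability distributions on $\Re_n$. The main result of [9], Theorem 2 there, identifies $Z^*$ with

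$$\begin{aligned}\hat Z^*=\max\ &\operatorname{trace}(\boldsymbol Y)\\ \text{s.t. }&\boldsymbol T=\begin{pmatrix}\boldsymbol\Pi&\boldsymbol\mu&\boldsymbol Y'\\ \boldsymbol\mu'&1&\boldsymbol x'\\ \boldsymbol Y&\boldsymbol x&\boldsymbol X\end{pmatrix}\succeq0,\\ &\boldsymbol C=\begin{pmatrix}1&\boldsymbol x'\\ \boldsymbol x&\boldsymbol X\end{pmatrix}\in\operatorname{conv}\left\{\begin{pmatrix}1\\ \boldsymbol z\end{pmatrix}\begin{pmatrix}1\\ \boldsymbol z\end{pmatrix}'\;\middle|\;\boldsymbol z\in\mathcal X\right\},\end{aligned}\tag{2}$$

in the variables $(\boldsymbol x,\boldsymbol X,\boldsymbol Y)$. The difficult direction is to turn a feasible solution of (2) into a distribution, and this is the step that we simplify. The paper is organized as follows:

(a) Section 2 describes the earlier proofs and the origin of the ideas that we use.

(b) Section 3 proves that $Z^*=\hat Z^*$ for nonempty compact $\mathcal X$, and counts the atoms of the resulting extremal distribution.

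(c) Section 4 applies the argument to second moments that are given only on disjoint blocks. Section 5 concludes.

### 1.1 Terminology and Notation

Vectors and matrices are bold, a tilde marks a random quantity, and a prime denotes transposition. We write $\Re_n$ for $n$-dimensional real space, $[n]$ for $\{1,\dots,n\}$, and $\boldsymbol T\succeq0$ if $\boldsymbol T$ is symmetric and positive semidefinite. The *Gram matrix* of a list $(v_1,\dots,v_m)$ in a real inner product space has entries $\langle v_i,v_j\rangle$. For random variables with $\langle\tilde u,\tilde v\rangle=E(\tilde u\tilde v)$, the Gram matrix is the second moment matrix.

## 2 Literature Review

We first recall how tightness has been proved, and then review the classical facts behind our argument.

### 2.1 Tightness through Matrix Factorization

For finite $\mathcal X$, Boyle and Lin [2] and Mishra et al. [8] computed $Z^*$ with one semidefinite block for each point of $\mathcal X$. Natarajan, Teo and Zheng [10] gave a completely positive formulation for mixed 0-1 programs. Unluturk, Padmanabhan and Natarajan [13] have recently developed formulations of these types for maxima of quadratic functions.

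The proof in [9] that (2) is tight has two stages. The first extends a rank one decomposition of $\boldsymbol C$ to one of $\boldsymbol T$, up to a residual matrix. It uses identities for the Moore-Penrose pseudoinverse, Albert's criterion for block matrices [1] and a lemma of Salce and Zanardo [12]. The second stage absorbs the residual into a mixture of normal distributions and computes the moments of this mixture. Padmanabhan, Natarajan and Murthy [11] follow the same two stages to construct their extremal distribution.

The first stage has other proofs. As reported in [9], Dickinson [3] obtained the corresponding description of a completely positive cone by duality. Hildebrand [5, Theorem 4.15] gives a short direct argument in the setting of cones generated by rank one matrices. With that argument one can avoid pseudoinverses, but four tasks remain:

1. show that the off-diagonal block of $\boldsymbol T$ has its columns in the range of $\boldsymbol C$;
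2. show that the residual, a Schur complement, is positive semidefinite;
3. realize the residual by additional noise;
4. verify the moments of the sum.

None of these tasks arises below. We never split $\boldsymbol T$ into a main part and a residual, and all the moments are correct from the start.

### 2.2 Gram Matrices and Reflections

Two lists in a Euclidean space that have the same Gram matrix differ by an orthogonal map (see Horn and Johnson [6, Section 7.3]). Building this map from reflections, one vector at a time, is the standard argument for the Euclidean case of Witt's extension theorem, and it also underlies Householder triangularization. Groetzner and Dür [4] use orthogonal maps between factorizations to search for completely positive factorizations, and they enlarge a factorization by repeating columns. In quantum theory, the same freedom gives the classification of ensembles by Hughston, Jozsa and Wootters [7].

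Lemma 1 is thus classical in substance, and we prove it in full. Our contribution is to apply it to the random variables on the probability space supplied by the convex hull constraint. There it replaces both stages of the earlier proof. We are not aware of a previous proof of the theorem along these lines.

## 3 Main Results

### 3.1 Extending a Gram Representation

**Lemma 1** *Let $\boldsymbol T\succeq0$ have order $n_1+n_2$, and let $H$ be a real inner product space of dimension at least $n_1+n_2$. Suppose that the Gram matrix of $w_1,\dots,w_{n_2}\in H$ is the lower right $n_2\times n_2$ block of $\boldsymbol T$. Then there are $u_1,\dots,u_{n_1}\in H$ such that $(u_1,\dots,u_{n_1},w_1,\dots,w_{n_2})$ has Gram matrix $\boldsymbol T$.*

**Proof:** Read the rows of $\boldsymbol T^{1/2}$ as coordinates with respect to $n_1+n_2$ orthonormal vectors of $H$. This gives a list $(u_1,\dots,u_{n_1},v_1,\dots,v_{n_2})$ with Gram matrix $\boldsymbol T$. In particular, $\langle v_i,v_j\rangle=\langle w_i,w_j\rangle$ for all $i,j$.

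If $v_i\ne w_i$ for some $i$, take the first such $i$, put $d=v_i-w_i$, and apply to the whole list the reflection

$$h\longmapsto h-\frac{2\langle d,h\rangle}{\langle d,d\rangle}\,d.$$

Reflections preserve inner products, so the Gram matrix is still $\boldsymbol T$. This reflection sends $v_i$ to $w_i$, because $\|v_i\|=\|w_i\|$ gives $2\langle d,v_i\rangle=\langle d,d\rangle$. It fixes $v_j=w_j$ for $j<i$, because

$$\langle d,v_j\rangle=\langle v_i,v_j\rangle-\langle w_i,w_j\rangle=0.$$

After at most $n_2$ reflections, $v_i=w_i$ for every $i$. □

### 3.2 Tightness of the Semidefinite Program

Both (1) and (2) are infeasible unless $\boldsymbol\Pi-\boldsymbol\mu\boldsymbol\mu'\succeq0$, so we assume this condition. Program (2) then has an optimal solution, by the usual compactness argument. Indeed, for any $\boldsymbol z\in\mathcal X$ the triple $(\boldsymbol z,\boldsymbol z\boldsymbol z',\boldsymbol z\boldsymbol\mu')$ is feasible. The feasible region is compact because the convex hull of a compact set is compact and $\boldsymbol T\succeq0$ forces $Y_{ij}^2\le X_{ii}\Pi_{jj}$.

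**Theorem 1** (Natarajan and Teo [9], for cases (a) and (b)) *Let $\mathcal X\subset\Re_n$ be nonempty and compact, and let $\boldsymbol\Pi-\boldsymbol\mu\boldsymbol\mu'\succeq0$. Then $Z^*=\hat Z^*$, and the supremum in (1) is attained by a distribution with finite support.*

**Proof:**

**Step 1: $Z^*\le\hat Z^*$.** This is the argument of [9], with the choice of maximizer made explicit. Let $\tilde{\boldsymbol c}$ be feasible in (1), and let $\boldsymbol q_1,\boldsymbol q_2,\dots$ be a dense sequence in $\mathcal X$, with repetitions allowed. Fix $m$, and let $\tilde{\boldsymbol z}$ be the first of $\boldsymbol q_1,\dots,\boldsymbol q_m$ that maximizes $\tilde{\boldsymbol c}'\boldsymbol q_j$. Put

$$\boldsymbol x=E(\tilde{\boldsymbol z}),\qquad \boldsymbol X=E(\tilde{\boldsymbol z}\tilde{\boldsymbol z}'),\qquad \boldsymbol Y=E(\tilde{\boldsymbol z}\tilde{\boldsymbol c}').$$

Then $\boldsymbol T\succeq0$, since it is the second moment matrix of $(\tilde{\boldsymbol c},1,\tilde{\boldsymbol z})$. The convex hull constraint holds, since $\tilde{\boldsymbol z}$ takes finitely many values in $\mathcal X$. Hence

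$$E\Big(\max_{j\in[m]}\tilde{\boldsymbol c}'\boldsymbol q_j\Big)=\operatorname{trace}(\boldsymbol Y)\le\hat Z^*.$$

As $m$ grows, the maximum increases from the integrable variable $\tilde{\boldsymbol c}'\boldsymbol q_1$ to $Z(\tilde{\boldsymbol c})$. Monotone convergence gives $E(Z(\tilde{\boldsymbol c}))\le\hat Z^*$.

**Step 2: $\hat Z^*\le Z^*$.** Take an optimal solution of (2) and write

$$\boldsymbol C=\sum_{k\in[N]}\alpha_k\begin{pmatrix}1\\ \boldsymbol p_k\end{pmatrix}\begin{pmatrix}1\\ \boldsymbol p_k\end{pmatrix}',\qquad \boldsymbol p_k\in\mathcal X,\quad\alpha_k>0,\quad\sum_{k\in[N]}\alpha_k=1.\tag{3}$$

A term may be replaced by two copies of half its weight, so we can assume that $N\ge2n+1$.

Make $[N]$ a probability space by giving $k$ the probability $\alpha_k$, and define $\tilde{\boldsymbol z}(k)=\boldsymbol p_k$. The real random variables on $[N]$, with $\langle\tilde u,\tilde v\rangle=E(\tilde u\tilde v)$, form an inner product space $H$ of dimension $N$. Equation (3) says that $(1,\tilde z_1,\dots,\tilde z_n)$ has Gram matrix $\boldsymbol C$. By Lemma 1, there are $\tilde c_1,\dots,\tilde c_n\in H$ such that $(\tilde{\boldsymbol c},1,\tilde{\boldsymbol z})$ has Gram matrix $\boldsymbol T$. In other words,

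$$E(\tilde{\boldsymbol c}\tilde{\boldsymbol c}')=\boldsymbol\Pi,\qquad E(\tilde{\boldsymbol c})=\boldsymbol\mu,\qquad E(\tilde{\boldsymbol z}\tilde{\boldsymbol c}')=\boldsymbol Y.$$

So $\tilde{\boldsymbol c}$ is feasible in (1), and since $\tilde{\boldsymbol z}$ takes values in $\mathcal X$,

$$Z^*\ge E\big(Z(\tilde{\boldsymbol c})\big)\ge E(\tilde{\boldsymbol c}'\tilde{\boldsymbol z})=\operatorname{trace}(\boldsymbol Y)=\hat Z^*.\tag{4}$$

By Step 1, equality holds throughout (4). The vector $\tilde{\boldsymbol c}$ therefore attains the bound, and it takes at most $N$ values. □

### 3.3 The Extremal Distribution

Step 2 is an explicit procedure. Given the decomposition (3), it needs one matrix square root and at most $n+1$ reflections, whatever the ranks of $\boldsymbol C$ and $\boldsymbol T$. Splitting the weights provides enough room in $H$ for the variance that [9] supplies through normal noise. The size of the support can be read from the proof.

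**Corollary 1** *Under the assumptions of Theorem 1, some extremal distribution has at most $(n+1)(n+2)/2$ atoms. If $\mathcal X$ consists of $m$ points, some extremal distribution has at most $\max(m,2n+1)$ atoms.*

**Proof:** If (3) has $m$ terms before splitting, Step 2 needs only $N=\max(m,2n+1)$. This proves the second claim. In general, the matrices in the convex hull lie in an affine space of dimension $(n+1)(n+2)/2-1$. By Carathéodory's theorem, $(n+1)(n+2)/2$ terms suffice before splitting, and this number exceeds $2n+1$ by $n(n-1)/2\ge0$. □

## 4 Moment Bounds with Partial Correlations

Let $\mathcal N_1,\dots,\mathcal N_R$ be a partition of $[n]$, and let $\boldsymbol a^r$ denote the subvector of $\boldsymbol a$ indexed by $\mathcal N_r$. Suppose that second moments are specified only within these blocks:

$$Z^*_{\rm block}=\sup\left\{E\big(Z(\tilde{\boldsymbol c})\big)\;\middle|\;E(\tilde{\boldsymbol c})=\boldsymbol\mu,\ E\big(\tilde{\boldsymbol c}^r(\tilde{\boldsymbol c}^r)'\big)=\boldsymbol\Pi^r,\ \forall r\in[R]\right\}.$$

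Padmanabhan, Natarajan and Murthy [11, Theorem 1] proved the next result for bounded mixed integer regions and positive definite block covariances. They reduce it to Theorem 1 by positive semidefinite completion on a chordal graph. They also construct an extremal normal mixture block by block. Lemma 1 makes such a blockwise construction immediate.

**Theorem 2** *Let $\mathcal X\subset\Re_n$ be nonempty and compact, and let $\boldsymbol\Pi^r-\boldsymbol\mu^r(\boldsymbol\mu^r)'\succeq0$ for every $r\in[R]$. Then*

$$\begin{aligned}Z^*_{\rm block}=\max\ &\sum_{r\in[R]}\operatorname{trace}(\boldsymbol Y^r)\\ \text{s.t. }&\boldsymbol T^r=\begin{pmatrix}\boldsymbol\Pi^r&\boldsymbol\mu^r&(\boldsymbol Y^r)'\\ (\boldsymbol\mu^r)'&1&(\boldsymbol x^r)'\\ \boldsymbol Y^r&\boldsymbol x^r&\boldsymbol X^r\end{pmatrix}\succeq0,\quad\forall r\in[R],\\ &(\boldsymbol x,\boldsymbol X^1,\dots,\boldsymbol X^R)\in\operatorname{conv}\left\{\big(\boldsymbol z,\boldsymbol z^1(\boldsymbol z^1)',\dots,\boldsymbol z^R(\boldsymbol z^R)'\big)\;\middle|\;\boldsymbol z\in\mathcal X\right\}.\end{aligned}$$

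**Proof:** The maximum exists by the argument preceding Theorem 1, applied to each block. Step 1 of that theorem, with $\boldsymbol X^r=E(\tilde{\boldsymbol z}^r(\tilde{\boldsymbol z}^r)')$ and $\boldsymbol Y^r=E(\tilde{\boldsymbol z}^r(\tilde{\boldsymbol c}^r)')$, shows that $Z^*_{\rm block}$ is at most this maximum.

Conversely, take an optimal solution. Write $(\boldsymbol x,\boldsymbol X^1,\dots,\boldsymbol X^R)$ as a convex combination with $N\ge2n+1$ positive weights, and define $\tilde{\boldsymbol z}$ and $H$ as in Step 2. For each $r$, the Gram matrix of $(1,\tilde{\boldsymbol z}^r)$ is the lower right block of $\boldsymbol T^r$. Lemma 1 gives a list $\tilde{\boldsymbol c}^r$ in $H$ such that $(\tilde{\boldsymbol c}^r,1,\tilde{\boldsymbol z}^r)$ has Gram matrix $\boldsymbol T^r$. All these lists are defined on the same probability space, so together they form a feasible random vector $\tilde{\boldsymbol c}$. It satisfies

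$$E\big(Z(\tilde{\boldsymbol c})\big)\ge E(\tilde{\boldsymbol c}'\tilde{\boldsymbol z})=\sum_{r\in[R]}\operatorname{trace}(\boldsymbol Y^r).\qquad\square$$

## 5 Conclusions

The convex hull constraint in (2) supplies a random feasible point on a finite probability space. The semidefinite constraint supplies random variables on that space with the required second moments. Reflections align the two without changing any of these moments, which proves the theorem of Natarajan and Teo and its block extension.

The argument needs the support of $\tilde{\boldsymbol c}$ to be unrestricted, since a reflection need not preserve conditions such as nonnegativity. It also leaves untouched the computational difficulty of describing the convex hull in (2).
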